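\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\DK}{\Delta_n^{\mathrm K}}
\newcommand{\DTV}{\Delta_n^{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The Exact Rate of Asymptotic Independence of Minimum and Maximum Angles on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Theta_{\min}$ and $\Theta_{\max}$ be the extreme pairwise angles among $n$ independent uniform points on the unit sphere of $\RR^p$. Qi and Yang (2026) proved that, as $n,p\to\infty$, the angles $\Theta_{\min}$ and $\pi-\Theta_{\max}$ are asymptotically independent, have the same limit law, and that this law is of Gumbel type. We determine the order of the error in each of these three statements. For large $n$ and every $p\ge2$, the distance from independence, in the Kolmogorov metric or in total variation, has order $n^{-2}+\tau_n$ for an explicit $\tau_n$. This order is $1/n$ for fixed $p$ and is never below $n^{-2}$. When $p\to\infty$ we obtain the leading constants and find a phase transition in a window of bounded width around $p=c_1\ln n-c_2\ln\ln n$, where $c_1\approx24.73$ and $c_2\approx26.26$. Above the window the total variation distance is asymptotic to $4e^{-2}n^{-2}$, and below it the distance has larger order. For $p\to\infty$ we also find the exact asymptotics of the Kolmogorov distance between the laws of $\Theta_{\min}$ and $\pi-\Theta_{\max}$, and show that the best affine normalization approaches the Gumbel limit at rate $1/\min(p,\ln n)$.
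\end{abstract}

\section{Introduction}\label{intro}

Angles between random directions are a basic tool in directional and high-dimensional statistics. Suppose that one wants to test whether a sample is uniform on the unit sphere $\mathbb S^{p-1}$ of $\RR^p$. The packing test rejects uniformity when two observations are nearly equal or nearly antipodal; see Cai et al.~\cite{CFJ13}, and Pham~\cite{Pham} for its power. The test is calibrated by approximating the joint null law of the smallest and largest angles, so it is natural to ask how accurate such approximations can be.

Let $X_1,\ldots,X_n$ be independent and uniform on $\mathbb S^{p-1}$, where $p\ge2$. Put
\[
\Theta_{ij}=\arccos(X_i^TX_j),\qquad
\Theta_{\min}=\min_{i<j}\Theta_{ij},\qquad
\Theta_{\max}=\max_{i<j}\Theta_{ij}.
\]
The $N=\binom n2$ angles are pairwise independent, with distribution function
\[
H(\theta)=c_p\int_0^\theta(\sin t)^{p-2}\,dt,\qquad
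c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}.
\]
They are not mutually independent.

Cai et al.~\cite{CFJ13} found the limit laws of the two extremes and proved their asymptotic independence for fixed $p$. For $p\to\infty$, their results and those of Cai and Jiang~\cite{CJ12} on the coherence split into three cases according to the limit of $\ln n/p$. Qi and Yang~\cite{QY} recently gave one normalization that covers every sequence $p=p_n\to\infty$. They proved that $\Theta_{\min}$ and $\pi-\Theta_{\max}$, so normalized, converge jointly to two independent copies of a reversed Gumbel variable. In particular, the limit has no phase transition.

The proof in \cite{QY} uses the Chen--Stein method \cite{AGG}. At each fixed pair of normalized thresholds, it bounds the departure from independence by $O(1/n)$. Upper bounds for Poisson approximation of more general $U$-statistics are given in \cite{LM,DST,PS}. On the other hand, the minimum and maximum of $N$ mutually independent, identically distributed continuous variables decouple at rate $1/N$, which here is of order $n^{-2}$; see Falk and Kohne~\cite{FK} and Falk and Reiss~\cite{FR} for sharp results. To our knowledge, the true rate for the angles has not been determined.

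Our objective is to find out how far the theorem of Qi and Yang can be sharpened. We show that $1/n$ is the true rate of independence for fixed $p$, that the rate is $o(1/n)$ whenever $p\to\infty$, and that no choice of dimension gives $o(n^{-2})$. Every exponent between $1$ and $2$ occurs, and the rate has a phase transition at an explicit dimension of order $\ln n$. For $p\to\infty$ we also determine how fast the two marginal laws approach each other, and how fast they can approach their limit.

Section~\ref{main} states the results and relates them to earlier work. Section~\ref{proofs} contains the lemmas and the proofs.

\section{Main Results}\label{main}

We measure dependence by
\[
\DK=\sup_{a,b}\big|\PP(\Theta_{\min}\le a,\ \Theta_{\max}\le b)-\PP(\Theta_{\min}\le a)\PP(\Theta_{\max}\le b)\big|
\]
and by $\DTV=\sup_B|\nu(B)-(\nu_1\otimes\nu_2)(B)|$. Here $\nu$ is the law of $(\Theta_{\min},\Theta_{\max})$, its marginals are $\nu_1$ and $\nu_2$, and $B$ ranges over Borel sets. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

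The results are expressed through the parameters
\[
r_n=\sqrt{1-n^{-4/(p-1)}},\qquad \ell_n=(p-1)r_n^2,\qquad \kappa_n=\frac{1+r_n}{1+2r_n},
\]
and
\begin{equation}\label{tau}
\tau_n=\frac{4}{n\kappa_n^3}\,(8\pi\ell_n)^{-3(1-\kappa_n)/2}\,g(r_n)^{(p-4)/2},
\qquad\text{where } g(r)=\frac{1+2r}{(1+r)^2}.
\end{equation}
In the notation of \cite{QY}, $r_n=\sqrt{1-t_n^2}$. Note that $\ell_n\asymp\min(p,\ln n)$, $\ell_n\le4\ln n$ and $2/3<\kappa_n<1$. Also $3/4\le g(r)\le1-r^2/4$ on $[0,1]$. Hence $\tau_n\asymp1/n$ for fixed $p$, and $\tau_n=o(1/n)$ if $p\to\infty$.

Our first theorem gives matching lower and upper bounds in every dimension.

\begin{theorem}\label{thm1}
There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $p\ge2$,
\[
c\,(n^{-2}+\tau_n)\le\DK\le\DTV\le C\,(n^{-2}+\tau_n).
\]
\end{theorem}

When $p\to\infty$ we can identify the second-order term of the joint law. Put
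\[
U_n=NH(\Theta_{\min}),\qquad V_n=NH(\pi-\Theta_{\max}),\qquad F(x,y)=\PP(U_n>x,\ V_n>y).
\]
If $R(x,y)=\mu_R([0,x]\times[0,y])$ for a finite signed measure $\mu_R$ on $[0,\infty)^2$, let $\|R\|_{\rm var}$ be the total mass of $|\mu_R|$. This norm bounds $\sup|R|$. For a difference of two survival functions, it also bounds the total variation distance between the two laws.

\begin{theorem}\label{thm2}
Let $p=p_n\to\infty$. Then
\begin{equation}\label{expansion}
F(x,y)=e^{-x-y}\Big\{1-\frac{(x+y)^2}{2N}-\tau_n\Big(\frac{x^{3\kappa_n}}3+x^{\kappa_n}y^{2\kappa_n}\Big)\Big\}+R_n(x,y)
\end{equation}
and
\begin{equation}\label{dependence}
F(x,y)-F(x,0)F(0,y)=-e^{-x-y}\Big\{\frac{xy}N+\tau_nx^{\kappa_n}y^{2\kappa_n}\Big\}+\widetilde R_n(x,y),
\end{equation}
where $\|R_n\|_{\rm var}+\|\widetilde R_n\|_{\rm var}=o(n^{-2}+\tau_n)$.
\end{theorem}

The first term in \eqref{dependence} arises because one angle cannot be both very small and very large. It would be present for mutually independent angles as well. The second term is geometric. It comes from two nearby points together with a third point that is nearly antipodal to both.

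To locate the point where one term overtakes the other, let $r_c\approx0.38647$ be the positive root of
\[
r^4+4r^3+5r^2=1.
\]
Set $\beta_c=-\frac14\ln(1-r_c^2)\approx0.04044$ and
\[
p_n^*=\frac1{\beta_c}\Big\{\ln n-\frac{3r_c}{2(4r_c-1)}\ln\ln n\Big\},\qquad
\phi(\beta)=-\frac12\ln g\big(\sqrt{1-e^{-4\beta}}\big).
\]
The coefficients of $\ln n$ and $\ln\ln n$ in $p_n^*$ are approximately $24.73$ and $-26.26$.

\begin{corollary}\label{cor1}
Let $p=p_n\to\infty$.

\noindent(a). If $p_n-p_n^*\to+\infty$, then $\DTV\sim2\DK\sim4e^{-2}n^{-2}$.

\noindent(b). If $p_n-p_n^*\to-\infty$, then $n^2\tau_n\to\infty$ and
\[
\DTV\sim2\DK\sim2\cdot4^{\kappa_n}(\kappa_n/e)^{3\kappa_n}\,\tau_n.
\]

\noindent(c). If $\ln n/p_n\to\beta\in[0,\infty]$, then both distances are $n^{-\gamma(\beta)+o(1)}$, where
\[
\gamma(\beta)=
\begin{cases}
2,&0\le\beta\le\beta_c,\\
1+\phi(\beta)/\beta,&\beta_c<\beta<\infty,\\
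1,&\beta=\infty.
\end{cases}
\]
On $[\beta_c,\infty]$ the function $\gamma$ decreases continuously from $2$ to $1$.
\end{corollary}

We next compare the two marginals. For mutually independent angles, $\Theta_{\min}$ and $\pi-\Theta_{\max}$ would have exactly the same law. On the sphere they do not. In high dimensions the difference is much smaller than the error term in \eqref{expansion}, but it can still be found for every growth rate of $p$. Put
\[
\varepsilon_n=p\,r_n^3,\qquad \sigma_n=\tfrac13\tau_n(1-e^{-2\varepsilon_n}).
\]

\begin{theorem}\label{thm3}
Let $p=p_n\to\infty$. Then, uniformly in $x\ge0$,
\[
\PP(U_n\le x)-\PP(V_n\le x)=\sigma_nx^{3\kappa_n}e^{-x}+o(\sigma_n).
\]
Consequently,
\[
\sup_\theta\big|\PP(\Theta_{\min}\le\theta)-\PP(\pi-\Theta_{\max}\le\theta)\big|\sim(3\kappa_n/e)^{3\kappa_n}\sigma_n.
\]
If $p_n/(\ln n)^3\to\infty$, this is asymptotic to $576\,e^{-3}(\ln n)^{3/2}n^{-3}p_n^{-1/2}$.
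\end{theorem}

All of these errors are $O(1/n)$. The convergence to the Gumbel law is much slower, and a better choice of centering and scaling cannot change this.

\begin{theorem}\label{thm4}
Let $p=p_n\to\infty$, let $D(x)=1-\exp(-e^x)$, and let $\Theta$ be either $\Theta_{\min}$ or $\pi-\Theta_{\max}$. Then
\[
\inf_{a>0,\ b\in\RR}\ \sup_{x\in\RR}\big|\PP(\Theta\le b+ax)-D(x)\big|\asymp\frac1{\min(p_n,\ln n)}.
\]
\end{theorem}

We end this section with some comments on related work. Qi and Yang~\cite{QY} showed that the transitions in \cite{CFJ13,CJ12} can be removed by changing the normalization. The transition in Corollary~\ref{cor1} cannot be removed in this way, because $\DK$ and $\DTV$ are invariant under strictly monotone transformations of each angle. Theorem~\ref{thm2} also covers the coherence $\max_{i<j}|X_i^TX_j|$, which is a decreasing function of $\min(U_n,V_n)$. Taking $x=y$ in \eqref{expansion} shows that, for $p\to\infty$, the Poisson approximation $e^{-2x}$ to $\PP(\min(U_n,V_n)>x)$ has maximal error of exact order $n^{-2}+\tau_n$.

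In place of the Chen--Stein method we use a finite identity that compares the angles with mutually independent ones. It is a form of the Mayer expansion of statistical mechanics (see \cite{PT} for the setting with a fixed number of particles), and we bound its terms by the tree inequality of Penrose~\cite{Penrose}. The role of triangles in separating spherical random graphs from graphs with independent edges, including the scale $(\ln n)^3$, is known from Bubeck et al.~\cite{BDER}. Hansen~\cite{Hansen} observed the excess of triangles with a positive product of signs in uniformly distributed correlation matrices. Density expansions like Lemma~\ref{gram} appear there and in Cao and Zhu~\cite{CZ}. Theorem~\ref{thm4} is the analogue of Hall's theorem \cite{Hall} for normal maxima.

\section{Proofs}\label{proofs}

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $p$. Write $u_e=u_{ij}=X_i^TX_j$ for an edge $e=\{i,j\}$. Its density is $h(u)=c_p(1-u^2)^{(p-3)/2}$, where $c_p=\sqrt{p/(2\pi)}\,(1+O(1/p))$.

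By rotation invariance, $u_{ij}$ is independent of $\{X_k:k\ne i\}$. Removing leaves one at a time shows that the variables $u_e$ on the edges of a forest are mutually independent. For $2\le k\le p$, the vector $(u_{ij})_{i<j\le k}$ has density
\begin{equation}\label{gramdensity}
\Big(\prod_{i=0}^{k-2}c_{p-i}^{\,k-1-i}\Big)\big\{\det(u_{ij})_{i,j\le k}\big\}^{(p-k-1)/2}
\end{equation}
on the set where the matrix, with unit diagonal, is positive definite \cite[Section 5.1]{Muirhead}.

For $0\le x\le N$ define $\rho(x)\in[-1,1]$ by $\PP(u_{12}\ge\rho(x))=x/N$. Then
\[
F(x,y)=\PP\big(-\rho(y)<u_{ij}<\rho(x)\text{ for all }i<j\le n\big).
\]
Define the triangle probabilities
\[
T_\pm(x,y,z)=\PP\big(\pm u_{12}\ge\rho(x),\ u_{13}\ge\rho(y),\ u_{23}\ge\rho(z)\big),\qquad T_d=T_+-T_-,
\]
and write $T(x)$ for $T(x,x,x)$. Replacing $X_i$ by $-X_i$ changes the signs of two edges of the triangle. Thus every pattern of three signs gives $T_+$ or $T_-$, according to the product of the signs. In particular, both functions are symmetric in $(x,y,z)$. Put
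\[
M=\lceil20\ln n\rceil,\qquad \tau_n^*=3\binom n3T_+(1).
\]

We use the local norms $\|R\|_j=|\mu_R|([0,j]^2)$, where $\mu_R$ may charge the axes. They are complete and have the following properties.

\smallskip
\noindent\textbf{Fact 1}. $\|RS\|_j\le\|R\|_j\|S\|_j$. Indeed, $\mu_{RS}$ is the image of $\mu_R\otimes\mu_S$ under the coordinatewise maximum.

\noindent\textbf{Fact 2}. The functions $R(x,0)$ and $R(0,y)$ have norm at most $\|R\|_j$. A survival function has norm at most $4$. If $\mu_R\ge0$, then $\|R\|_j=R(j,j)$.

\noindent\textbf{Fact 3}. $\|e^{-x-y}R\|_M\le4\sum_{j=1}^Me^{1-j}\|R\|_j$. Indeed, $e^{-x-y}\II(x\ge a,y\ge b)$ has norm at most $4e^{-a-b}$, and we may integrate this bound against $|\mu_R|(da,db)$.

\smallskip
We need five lemmas. The first two hold for every $p\ge2$.

\begin{lemma}\label{cycles}
Let $0<x,y,z<N/2$.

\noindent(i) $T_-(x,y,z)\le xyz/N^3\le T_+(x,y,z)$. Moreover, $cn^{-3}\le\tau_n^*\le C/n$.

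\noindent(ii) For $T\in\{T_+,T_d\}$, the function $T(x)$ is nondecreasing, and $T(x)\le x^3T(1)$ if $x\ge1$.

\noindent(iii) If $G$ is a connected graph on $k$ vertices that contains a cycle, then
\[
\PP\big(|u_e|\ge\rho(x)\text{ for all }e\in G\big)\le8(2x/N)^{k-3}T_+(x).
\]
\end{lemma}

\begin{proof}
Let $\psi(u)$ be the measure of the intersection of two caps, of measures $y/N$ and $z/N$, whose centers have inner product $u$. We first check that $\psi$ is nondecreasing. Let the first cap have center $v_0$. Let $B,B'$ be two positions of the second cap, with centers $v,v'$ such that $v_0^Tv>v_0^Tv'$. The reflection exchanging $v$ and $v'$ maps $B'\setminus B$ onto $B\setminus B'$. Every $w\in B'\setminus B$ has $w^T(v-v')<0$, so the reflection moves $w$ closer to $v_0$. Hence the first cap contains at least as much of $B\setminus B'$ as of $B'\setminus B$.

Conditioning on $X_1$ and $X_2$ gives
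\[
T_\pm(x,y,z)=\frac1N\int_0^x\psi(\pm\rho(s))\,ds.
\]
Since $\rho$ decreases and $\EE\psi(u_{12})=yz/N^2$, the first part of (i) follows. The second part follows from $N^{-3}\le T_+(1)\le N^{-2}$.

Both $\psi(\rho(s))$ and $\psi(\rho(s))-\psi(-\rho(s))$ are nonnegative and nonincreasing on $[0,N/2]$. So $T_+$ and $T_d$ are nondecreasing and concave in the first variable, and vanish when it is zero. By symmetry the same is true of each variable. This gives (ii).

For (iii), take $y=z=x$ and $q=x/N$. Choose a connected spanning subgraph of $G$ with exactly one cycle. Removing a leaf contributes a factor $2q$, so it suffices to treat cycles. For a triangle the probability is $4T_+(x)+4T_-(x)\le8T_+(x)$.

Let $\mathcal A$ be the integral operator on $L^2(\mathbb S^{p-1})$ with kernel $\II(|v^Tw|\ge\rho(x))$. It is self-adjoint and Hilbert--Schmidt, and its norm is at most $2q$. A cycle of length $j\ge4$ therefore has probability
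\[
\tr\mathcal A^j\le(2q)^{j-4}\tr\mathcal A^4
=(2q)^{j-4}\,\EE\{2\psi(u_{12})+2\psi(-u_{12})\}^2
\le16(2q)^{j-4}\,\EE\psi(u_{12})^2.
\]
Since $\psi$ is nondecreasing and $0\le\psi\le q$, we have
\[
\{\psi(u)-\psi(\rho(x))\}\{q\,\II(u\ge\rho(x))-\psi(u)\}\ge0.
\]
At $u=u_{12}$ the second factor has mean zero. Taking expectations gives $\EE\psi(u_{12})^2\le qT_+(x)$, which proves (iii).
\end{proof}

\begin{lemma}\label{comparison}
Let $Q=(x+y)/N$ and
\[
S(x,y)=\binom n3\big\{T_+(x,x,x)+3T_+(x,y,y)+3T_-(y,x,x)+T_-(y,y,y)-Q^3\big\}.
\]
Then
\[
\big\|F-(1-Q)^N+e^{-x-y}S\big\|_M\le CM^6\tau_n^*/n.
\]
\end{lemma}

\begin{proof}
Extend the sample to an infinite sequence, keeping $N$ and $\rho$ fixed. For $(x,y)\in[0,M]^2$ let
\[
Z_e=\II(u_e\ge\rho(x))+\II(u_e\le-\rho(y))\in\{0,1\},
\]
and define
\[
\Phi_k=\EE\prod_{i<j\le k}(1-Z_{ij}),\qquad
\omega_k=\sum_G\prod_{e\in G}(-Z_e),\qquad \zeta_k=\EE\omega_k.
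\]
The sum is over connected graphs with vertex set $\{1,\ldots,k\}$. A superscript $0$ denotes the same quantities for mutually independent $u_e$ with density $h$. Thus $\Phi_n=F$ and $\Phi_k^0=(1-Q)^{\binom k2}$.

Expand the product defining $\Phi_k$ and factor each expectation over connected components. This gives the identity of formal power series
\[
\sum_{k\ge0}\Phi_k\frac{z^k}{k!}=\exp\Big(\sum_{k\ge1}\zeta_k\frac{z^k}{k!}\Big),
\]
and the same identity holds with superscripts $0$. Put $d_k=\zeta_k-\zeta_k^0$. Trees contribute equally to $\zeta_k$ and $\zeta_k^0$, so $d_1=d_2=0$ and $\binom n3d_3=-S$. Dividing the two series gives the exact formula
\begin{equation}\label{identity}
F=\sum_{j=0}^n\binom nj\eta_j\Phi_{n-j}^0,\qquad\text{where }
\sum_{j\ge0}\eta_j\frac{z^j}{j!}=\exp\Big(\sum_{k\ge3}d_k\frac{z^k}{k!}\Big).
\end{equation}

Let $a_k=n^k\|d_k\|_M/k!$. We bound $a_k$ in two ways.

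First, Penrose's inequality \cite{Penrose} states that $|\omega_k|$ is at most the number of spanning trees of the graph $\{e:Z_e=1\}$ on $\{1,\ldots,k\}$. This number is largest at $x=y=M$. There its mean is $k^{k-2}(2M/N)^{k-1}$ in both models. For a fixed configuration, $\omega_k$ is a right-continuous step function of $(x,y)$ on a grid with at most $k^2$ intervals in each direction. Hence $\|\omega_k\|_M\le4k^4\sup|\omega_k|$, and
\[
a_k\le8k^2e^k\,n\Big(\frac{4M}{n-1}\Big)^{k-1}.
\]
It follows that, for each fixed $k_0\ge3$,
\begin{equation}\label{largek}
\sum_{k\ge k_0}a_k=O\big(M^{k_0-1}n^{2-k_0}\big).
\end{equation}

Second, $\prod_{e\in G}Z_e$ is the distribution function of a positive measure, so its norm is its value at $(M,M)$. Only graphs with a cycle contribute to $d_k$, and these have at least $k$ edges. By Lemma~\ref{cycles}, each of them has weight of norm at most $8(2M/N)^{k-3}M^3T_+(1)$, in either model. Therefore
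\begin{equation}\label{smallk}
a_k\le CM^kn^{3-k}\tau_n^*,\qquad k=3,4,5.
\end{equation}

We now return to \eqref{identity}. The terms with $j\le3$ add up to $(1-Q)^N-S\Phi_{n-3}^0$. By Facts 1 and 2, the other terms have total norm at most $4\{\exp(\sum_{k=3}^na_k)-1-a_3\}$. Also $\sum_ka_k=o(1)$ by \eqref{largek}. Expanding $\ln(1-Q)$ in powers of $Q$ and using $\|Q\|_M=2M/N$, we get $\|\Phi_{n-3}^0-e^{-x-y}\|_M\le CM/n$. Thus
\begin{equation}\label{master}
\big\|F-(1-Q)^N+e^{-x-y}S\big\|_M\le C\Big(a_3^2+\frac{Ma_3}n+\sum_{k=4}^na_k\Big).
\end{equation}
The lemma follows from \eqref{smallk}, \eqref{largek} with $k_0=6$, and $cn^{-3}\le\tau_n^*\le C/n$.
\end{proof}

We recall the tail estimate \cite[Lemma 3.2]{QY}. If $p\to\infty$, $0<r<1$ and $pr^2\to\infty$, then
\begin{equation}\label{tail}
\PP(u_{12}\ge r)\sim\frac{(1-r^2)^{(p-1)/2}}{r\sqrt{2\pi p}}\sim\frac{1-r^2}{pr}\,h(r).
\end{equation}

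\begin{lemma}\label{quantile}
Let $p=p_n\to\infty$. Then $(p-1)\rho(x)^2\sim\ell_n$ uniformly for $|\ln x|\le2\ln\ell_n$. Moreover, $r=\rho(1)$ satisfies
\begin{equation}\label{shift}
(p-1)\ln\frac{1-r^2}{1-r_n^2}=\ln(8\pi\ell_n)+o(1),\qquad |r-r_n|=O\Big(\frac{\ln\ell_n}{\ell_n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take any sequence $x=x_n$ in the stated range and put $\hat\ell=(p-1)\rho(x)^2$. Since $x/N\to0$ and $\sqrt p\,u_{12}$ is asymptotically standard normal, $\hat\ell\to\infty$. As $(1-r_n^2)^{(p-1)/2}=n^{-2}$, formula \eqref{tail} gives
\[
(p-1)\ln\frac{1-\rho(x)^2}{1-r_n^2}=\ln(8\pi\hat\ell x^2)+o(1).
\]
We have $|a-b|\le|\ln(a/b)|$ for $a,b\in(0,1]$. Hence $|\hat\ell-\ell_n|\le\ln\hat\ell+4\ln\ell_n+O(1)$, and so $\hat\ell\sim\ell_n$. For $x=1$ this gives the first part of \eqref{shift}. The second part follows from $|r-r_n|\le|\hat\ell-\ell_n|/\{(p-1)r_n\}$.
\end{proof}

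\begin{lemma}\label{triangle}
Let $p=p_n\to\infty$.

\noindent(i) For each fixed $j$, the measures on $[0,j]^3$ with distribution functions $T_+(x,y,z)/T_+(1)$ and $(xyz)^{\kappa_n}$ differ by $o(1)$ in total variation.

\noindent(ii) $\tau_n^*\sim\tau_n$.

\noindent(iii) For each fixed $x>0$, $\binom n3T_d(x)\sim\sigma_nx^{3\kappa_n}$.
\end{lemma}

\begin{proof}
Put
\[
r=\rho(1),\qquad \lambda=\frac{pr}{1-r^2},\qquad \kappa=\frac{1+r}{1+2r}.
\]
By Lemma~\ref{quantile}, $r\sim r_n$ and $pr^2\to\infty$. Hence $\lambda r\to\infty$, $\lambda(1-r)\to\infty$ and $\kappa-\kappa_n\to0$. By passing to subsequences, we may assume that $r$ converges in $[0,1]$ and $\varepsilon_n$ converges in $[0,\infty]$.

By \eqref{gramdensity}, the density of $(u_{12},u_{13},u_{23})$ on $(-1,1)^3$ is
\[
f=c_p^2c_{p-1}J_+^{(p-4)/2},\qquad J(u,v,w)=1-u^2-v^2-w^2+2uvw,
\]
where $J_+=\max(J,0)$. Write $\mathbf r=(r,r,r)$ and $\mathbf s=(s_1,s_2,s_3)$. We have $J(\mathbf r)=(1-r^2)^2g(r)$, and each partial derivative of $\ln J$ at $\mathbf r$ equals $-2\kappa\lambda/p$. The function $\ln\det$ is concave on positive definite matrices. Therefore, throughout the cube,
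\begin{equation}\label{tangent}
J_+(\mathbf r+\mathbf s/\lambda)\le J(\mathbf r)\exp\{-2\kappa(s_1+s_2+s_3)/p\}.
\end{equation}

The Gram matrix at $\mathbf r$ has smallest eigenvalue $1-r$. For bounded $\mathbf s$, the second-order Taylor remainder of $\ln J$ is thus $O(\{\lambda(1-r)\}^{-2})=O((pr)^{-2})=o(1/p)$. The same estimate applies to $\ln(1-u^2)$. Also $Nh(r)\sim\lambda$ by \eqref{tail}. We conclude that, locally uniformly,
\[
f(\mathbf r+\mathbf s/\lambda)\sim f(\mathbf r)e^{-\kappa(s_1+s_2+s_3)},\qquad
Nh(r+s/\lambda)\sim\lambda e^{-s}.
\]
Integrating the second relation gives $N\PP(u_{12}\ge r+s/\lambda)\to e^{-s}$. Hence, for fixed $x>0$,
\[
\rho(x)=r-\frac{\ln x+o(1)}\lambda,\qquad |\rho'(x)|=\frac1{Nh(\rho(x))}\sim\frac1{\lambda x}.
\]

It follows that the density of $T_+$ at a fixed point $(x,y,z)$ is asymptotic to $f(\mathbf r)\lambda^{-3}(xyz)^{\kappa-1}$. By \eqref{tangent} and dominated convergence in $\mathbf s$, we also have
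\[
T_+(x,y,z)\sim f(\mathbf r)(\kappa\lambda)^{-3}(xyz)^\kappa.
\]
Scheff\'e's lemma now gives (i).

Next, use $\lambda\sim Nh(r)$ and then \eqref{tail} to obtain
\begin{equation}\label{T1}
T_+(1)\sim\frac{f(\mathbf r)}{\kappa^3N^3h(r)^3}
\sim\frac{g(r)^{(p-4)/2}}{\kappa^3N^3(1-r^2)^{(p-1)/2}}
\sim\frac{g(r)^{(p-4)/2}}{\kappa_n^3N^2\sqrt{2\pi\ell_n}}.
\end{equation}
Direct differentiation shows that
\begin{equation}\label{dg}
\frac{d\ln g(t)}{d\ln(1-t^2)}=\frac{1-t}{1+2t}.
\end{equation}
By the mean value theorem, \eqref{shift} and $\ell_n<p$,
\[
\frac{p-4}2\ln\frac{g(r)}{g(r_n)}=\frac{1-r_n}{2(1+2r_n)}\ln(8\pi\ell_n)+o(1).
\]
Substitute this in \eqref{T1} and note that $\frac{1-r_n}{2(1+2r_n)}-\frac12=-\frac32(1-\kappa_n)$. This proves (ii).

For (iii), observe that $J(-u,v,w)=J(u,v,w)-4uvw$. Thus $T_d(x)$ is the integral of $f\chi$ over $u,v,w\ge\rho(x)$, where, on the set $J>0$,
\[
\chi=1-(1-4uvw/J)_+^{(p-4)/2}.
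\]
We claim that $\chi(\mathbf r+\mathbf s/\lambda)\sim1-e^{-2\varepsilon_n}$ for fixed $\mathbf s$. If $r\to0$, this holds because $J\to1$ and $uvw\sim r_n^3$. If $r$ has a positive limit, both sides tend to $1$, because $J\le1$.

It remains to justify integration. If $\varepsilon_n$ has a nonzero limit, use $0\le\chi\le1$ and \eqref{tangent}. If $\varepsilon_n\to0$, then $J(\mathbf r)\to1$, and we use
\[
\chi\le\frac{2p\,uvw}J\le\frac{C\varepsilon_n}J\prod_{i=1}^3(1+|s_i|)
\]
together with \eqref{tangent} raised to the power $(p-6)/2$. In both cases dominated convergence gives $T_d(x)\sim(1-e^{-2\varepsilon_n})T_+(x)$. Now (iii) follows from (i) and (ii).
\end{proof}

The last lemma is needed only for Theorem~\ref{thm3}. Let $P_k$ be the law of $(u_{ij})_{i<j\le k}$, let $P_k^0$ be the product of its marginals, and let $L_k=dP_k/dP_k^0$. Put $\delta=10\sqrt{(\ln p)/p}$ and $\Omega_k=\{\max_{i<j\le k}|u_{ij}|\le\delta\}$.

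\begin{lemma}\label{gram}
Let $p$ be large and $3\le k\le p^{1/10}$. Uniformly on $\Omega_k$,
\[
L_k=1+p\sum_{i<j<l\le k}u_{ij}u_{il}u_{jl}+O\Big(\frac{k^6(\ln p)^3}p\Big).
\]
Under any law for which every $u_{ij}$ has density $h$, the complement of $\Omega_k$ has probability at most $k^2p^{-50}$.
\end{lemma}

\begin{proof}
The second statement follows from the standard cap bound $\PP(|u_{12}|>\delta)\le2e^{-p\delta^2/2}$.

On $\Omega_k$, the Gram matrix differs from the identity by at most $k\delta=o(1)$ in Frobenius norm. Let $Y$ denote the sum over triples in the statement. The power series for the logarithm gives
\[
\ln\det(u_{ij})=-\sum_{i<j}u_{ij}^2+2Y+O(k^4\delta^4).
\]
The constant in \eqref{gramdensity} equals $c_p^{\binom k2}\exp\{O(k^3/p)\}$. Dividing by $\prod h(u_{ij})$, we find
\[
\ln L_k=pY+O(k^3/p+k^3\delta^2+k^4\delta^3+pk^4\delta^4)=pY+O\big(k^4(\ln p)^2/p\big).
\]
Since $pY=O(k^3(\ln p)^{3/2}p^{-1/2})=o(1)$, exponentiating proves the lemma.
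\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Put $b_n=n^{-2}+\tau_n^*$ and
\[
K^*(x,y)=\frac{(x+y)^2}{2N}+\binom n3\{T_+(x,x,x)+3T_+(x,y,y)\}.
\]
By Fact 2 and Lemma~\ref{cycles}(ii),
\begin{equation}\label{Kbound}
\|K^*\|_j\le Cj^3b_n,\qquad 1\le j\le M.
\end{equation}
By Lemma~\ref{cycles}(i), the terms of $S$ that do not occur in $K^*$ have norm $O(M^3n^{-3})$. Expanding the logarithm as before gives
\[
\Big\|(1-Q)^N-e^{-x-y}\Big\{1-\frac{(x+y)^2}{2N}\Big\}\Big\|_M=O(M^4n^{-4}).
\]
So Lemma~\ref{comparison} yields, uniformly in $p\ge2$,
\begin{equation}\label{local}
\|F-e^{-x-y}(1-K^*)\|_M=o(b_n).
\end{equation}
In particular, $F(M,0)+F(0,M)=o(b_n)$. The signed measures associated with $F(x,y)$ and with $F(x,0)F(0,y)$ therefore have variation $o(b_n)$ outside $[0,M]^2$.

Restrict \eqref{local} to each axis and multiply the two resulting expansions. The product $K^*(x,0)K^*(0,y)$ has norm $O(M^6b_n^2)=o(b_n)$. Hence
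\begin{equation}\label{localdep}
\Big\|F(x,y)-F(x,0)F(0,y)+e^{-x-y}\Big\{\frac{xy}N+3\binom n3T_+(x,y,y)\Big\}\Big\|_M=o(b_n).
\end{equation}

Since $H$ is continuous and strictly increasing,
\begin{equation}\label{distances}
\begin{split}
\DK&=\sup_{x,y}|F(x,y)-F(x,0)F(0,y)|,\\
\DTV&=\tfrac12\|F(x,y)-F(x,0)F(0,y)\|_{\rm var}.
\end{split}
\end{equation}
Evaluating \eqref{localdep} at $(1,1)$ gives $\DK\ge e^{-2}(1/N+\tau_n^*)-o(b_n)\ge cb_n$. Fact 3, \eqref{Kbound} and the bound outside $[0,M]^2$ give $\DTV\le Cb_n$.

It remains to show that $\tau_n^*\asymp\tau_n$ uniformly in $p$. If this failed, the ratio would tend to $0$ or $\infty$ along a sequence with $n\to\infty$ on which either $p\to\infty$ or $p$ is constant. Lemma~\ref{triangle}(ii) excludes the first case. In the second case, let $H(\theta)=1/N$. If $X_2$ and $X_3$ are within angle $\theta/2$ of $X_1$, all three angles are at most $\theta$. Since $\sin(t/2)\ge\frac12\sin t$,
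\[
N^{-2}\ge T_+(1)\ge H(\theta/2)^2\ge4^{-(p-1)}N^{-2}.
\]
Thus $\tau_n^*\asymp1/n\asymp\tau_n$, which excludes the second case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put
\[
E_1=\binom n3T_+(x,x,x)-\frac{\tau_n}3x^{3\kappa_n},\qquad
E_2=3\binom n3T_+(x,y,y)-\tau_nx^{\kappa_n}y^{2\kappa_n}.
\]
Push the measures in Lemma~\ref{triangle}(i) forward by $(x,y,z)\mapsto(\max(x,y,z),0)$ and by $(x,y,z)\mapsto(x,\max(y,z))$. Together with Lemma~\ref{triangle}(ii), this shows that $\|E_i\|_j=o(\tau_n)$ for each fixed $j$. Lemma~\ref{cycles}(ii) gives $\|E_i\|_j\le Cj^3\tau_n$ for $1\le j\le M$. By Fact 3 and dominated convergence, $\|e^{-x-y}E_i\|_M=o(\tau_n)$.

Substituting in \eqref{local} and \eqref{localdep} proves both expansions on $[0,M]^2$. Outside this square, the explicit terms have variation $O(M^3e^{-M})=o(n^{-2})$. The left-hand sides have variation $o(b_n)$ there, as shown above.
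\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Write $m=p-1$. By \eqref{tau},
\begin{equation}\label{logtau}
\ln(n^2\tau_n)=\ln n-m\,\phi\Big(\frac{\ln n}m\Big)-\frac{3r_n}{2(1+2r_n)}\ln\ell_n+O(1).
\end{equation}
By \eqref{dg}, $\phi'(\beta)=2(1-r)/(1+2r)$, where $r=\sqrt{1-e^{-4\beta}}$. So $\phi$ is strictly concave, with $\phi(0)=0$ and $\phi'(0)=2$. It is also bounded. Hence $\phi(\beta)/\beta$ decreases continuously from $2$ to $0$.

For $\beta>0$, the equation $\phi(\beta)=\beta$ reads $(1+2r)^2=(1+r)^4(1-r^2)$. This simplifies to $r^4+4r^3+5r^2=1$, so its solution is $\beta_c$. Since $\ln\ell_n=O(\ln\ln n)$, part (c) follows from \eqref{logtau} and Theorem~\ref{thm1}.

The function $m\mapsto m\phi(\ln n/m)$ is increasing. At $m_c=\ln n/\beta_c$ it equals $\ln n$ and has derivative
\[
\phi(\beta_c)-\beta_c\phi'(\beta_c)=\beta_c\frac{4r_c-1}{1+2r_c}>0.
\]
For $|m-m_c|\le(\ln n)^{1/3}$ we have $r_n=r_c+O((\ln n)^{-2/3})$ and $\ln\ell_n=\ln\ln n+O(1)$. Taylor's formula then turns \eqref{logtau} into
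\[
\ln(n^2\tau_n)=-\beta_c\frac{4r_c-1}{1+2r_c}(p-p_n^*)+O(1).
\]
Outside this range, monotonicity shows that $\ln n-m\phi(\ln n/m)$ has the sign of $m_c-m$ and absolute value at least $c(\ln n)^{1/3}$. It then dominates the other terms in \eqref{logtau}. Therefore $n^2\tau_n\to0$ in case (a), and $n^2\tau_n\to\infty$ in case (b).

In each case one term of \eqref{dependence} dominates. For $a>0$, the function $x^ae^{-x}$ has maximum $(a/e)^a$ and total variation $2(a/e)^a$ on $[0,\infty)$. The stated constants now follow from \eqref{distances}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $A(x)=F(0,x)-F(x,0)=\PP(U_n\le x)-\PP(V_n\le x)$. By Lemma~\ref{triangle}(iii), $\binom n3T_d(x)/\sigma_n-x^{3\kappa_n}\to0$ for each $x$. By Lemma~\ref{cycles}(ii), this convergence is locally uniform, and $\binom n3T_d(x)\le C\sigma_nx^3$ for $1\le x\le M$. So it suffices to prove
\begin{equation}\label{goal}
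\sup_{x\le M}\Big|A(x)-\binom n3T_d(x)e^{-x}\Big|+\sup_{x>M}|A(x)|=o(\sigma_n).
\end{equation}
Since $\varepsilon_n\ge\ell_n^{3/2}p^{-1/2}$, we have
\begin{equation}\label{sigmalower}
\sigma_n\ge c\tau_n^*p^{-1/2}\ge cn^{-3}p^{-1/2}.
\end{equation}

Suppose that $p\le n^{20}$ and that the left side of \eqref{master} is $o(\sigma_n)$. Then the first supremum in \eqref{goal} is $o(\sigma_n)$, because $S(x,0)-S(0,x)=\binom n3T_d(x)$. The second is at most $F(M,0)+F(0,M)=O(e^{-M})+o(\sigma_n)$, which is $o(\sigma_n)$ by \eqref{sigmalower}. By passing to subsequences, we are left with three cases.

\smallskip
\noindent\emph{Case 1: $p\le n$.} By Lemma~\ref{comparison} and \eqref{sigmalower}, the left side of \eqref{master} is $O(M^6\tau_n^*/n)=o(\sigma_n)$.

\smallskip
\noindent\emph{Case 2: $n<p\le n^{20}$.} For $3\le k\le16$, Lemma~\ref{gram} gives $|L_k-1|\le CM^2p^{-1/2}$ on $\Omega_k$. If $G$ is a connected graph on $k$ vertices with a cycle, then
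\[
\Big\|\int\prod_{e\in G}Z_e\,d(P_k-P_k^0)\Big\|_M
\le\int\prod_{e\in G}Z_e(M,M)\,d|P_k-P_k^0|
\le\frac{CM^2}{\sqrt p}\Big(\frac MN\Big)^k+Cp^{-50}.
\]
Hence $a_k\le CM^{k+2}n^{-k}p^{-1/2}$ for these $k$. By \eqref{largek},
\[
\sum_{k\ge17}a_k\le CM^{16}n^{-15}\le CM^{16}n^{-5}p^{-1/2}.
\]
So the right side of \eqref{master} is $O(M^{18}n^{-4}p^{-1/2})=o(\sigma_n)$.

\smallskip
\noindent\emph{Case 3: $p>n^{20}$.} Apply Lemma~\ref{gram} with $k=n$ and with $k=3$. On $\Omega_n$,
\[
L_n=1+\sum_{i<j<l}\{L_3(u_{ij},u_{il},u_{jl})-1\}+O\big(n^6(\ln p)^3/p\big).
\]
Each of $P_n$, $P_n^0$ and $L_3(u_{ij},u_{il},u_{jl})P_n^0$ is a probability measure whose marginals have density $h$. By the second statement of Lemma~\ref{gram}, the expansion therefore holds in $L^1(P_n^0)$ with the same error.

Integrate the expansion over the events $\{U_n>x\}$ and $\{V_n>x\}$, for $0\le x\le N$. By pairwise independence, each triple contributes
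\[
-\{T_\pm(x)-(x/N)^3\}(1-x/N)^{N-3},
\]
with the plus sign for $U_n$ and the minus sign for $V_n$. Hence, uniformly in $x$,
\[
A(x)=\binom n3T_d(x)(1-x/N)^{N-3}+O\big(n^6(\ln p)^3/p\big).
\]
The error is $o(\sigma_n)$ by \eqref{sigmalower}, since $n^9<p^{9/20}$. For $x\le M$ we have $(1-x/N)^{N-3}\sim e^{-x}$ uniformly, which bounds the first supremum in \eqref{goal}. For $M<x\le N$, Lemma~\ref{gram} and $\EE|u_{12}|\le p^{-1/2}$ give
\[
|T_d(x)|\le\int|L_3-1|\,dP_3^0\le Cp^{-1/2}.
\]
The main term is then $O(n^3p^{-1/2}e^{-M/2})=o(\sigma_n)$. Finally, $A(x)=0$ for $x>N$. This proves \eqref{goal}.

\smallskip
Maximizing $x^{3\kappa_n}e^{-x}$ gives the second assertion. If $p/(\ln n)^3\to\infty$, then $\kappa_n\to1$, $r_n\ln\ell_n\to0$, and $\varepsilon_n\sim8(\ln n)^{3/2}p^{-1/2}\to0$. Since $\phi(\beta)=2\beta+O(\beta^{3/2})$ as $\beta\to0$, formula \eqref{tau} gives $\tau_n\sim4n^{-3}$. Thus $\sigma_n\sim\frac{64}3(\ln n)^{3/2}n^{-3}p^{-1/2}$, and the last assertion follows.
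\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
For $|z|\le2\ln\ell_n$ define $\theta=\theta(z)$ by $NH(\theta)=e^z$. By Theorem~\ref{thm2},
\begin{equation}\label{marginal}
\PP(\Theta\le\theta(z))=D(z)+O(1/n).
\end{equation}
Let $m=p-1$ and $I(\theta)=\int_0^\theta\sin^{m-1}t\,dt$. By Lemma~\ref{quantile}, $m\cos^2\theta\sim\ell_n$ uniformly in $z$. Two integrations by parts give
\[
I(\theta)=\frac{\sin^m\theta}{m\cos\theta}-\frac1m\int_0^\theta\frac{\sin^{m+1}t}{\cos^2t}\,dt
=\frac{\sin^m\theta}{m\cos\theta}-\frac{\sin^{m+2}\theta}{m(m+2)\cos^3\theta}\Big\{1+O\Big(\frac1{\ell_n}\Big)\Big\}.
\]
Since $\theta'(z)=I(\theta)/\sin^{m-1}\theta$, it follows that
\[
\frac{\theta''(z)}{\theta'(z)}=1-\frac{(m-1)I(\theta)\cos\theta}{\sin^m\theta}
=\frac{1+(1+o(1))\tan^2\theta}m=\frac{1+o(1)}{\ell_n}.
\]
Integrating twice, we obtain, uniformly in $z$,
\begin{equation}\label{curvature}
\theta(z)=\theta(0)+\theta'(0)w(z),\qquad w(z)=z+(1+o(1))\frac{z^2}{2\ell_n}.
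\end{equation}

For the upper bound take $b=\theta(0)$ and $a=\theta'(0)$. At $x=w(z)$ the error is at most $|D(z)-D(w(z))|+O(1/n)$. This is $O(1/\ell_n)$, because $D'$ decays at least exponentially in both directions. For the remaining values of $x$, monotonicity shows that both distribution functions are within $O(1/\ell_n)$ of $0$, or both are within $O(1/\ell_n)$ of $1$.

For the lower bound, suppose that some $a,b$ give an error $\eta$ smaller than a suitable absolute constant. By \eqref{marginal}, $(\theta(z)-b)/a=z+O(\eta+1/n)$ for $z=-1,0,1$. Therefore
\[
\frac{\theta(1)-2\theta(0)+\theta(-1)}{\theta(1)-\theta(-1)}=O(\eta+1/n).
\]
By \eqref{curvature}, the left side is asymptotic to $1/(2\ell_n)$. As $\ell_n\le4\ln n$, we conclude that $\eta\ge c/\ell_n$. Since $\ell_n\asymp\min(p_n,\ln n)$, the theorem follows.
\end{proof}

\end{document}
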